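# Approximating the gradient of the noise sensitivity of a Boolean function

Claude

*Autonomous unpublished manuscript*

## Abstract

Shielding the $i$-th input of $f:\{0,1\}^n\to\{0,1\}$ from noise of rate $\delta$ lowers the noise sensitivity $NS_\delta[f]$ by $\delta G_i$, where $G_i$ is the partial derivative with respect to the noise rate of that input. We study how many queries it takes to approximate all of $G_1,\dots,G_n$.

For every $f$ and every $0<\delta\le1/2$, we approximate each $G_i$ to within $\epsilon\max(G_i,\tau)$ using $\tilde O\big((1+NS_\delta[f]/\delta)/(\epsilon^2\tau)\big)$ queries in total. For balanced $f$, it follows that $\tilde O(n/\epsilon^2)$ queries determine all the shares $\delta G_i/NS_\delta[f]$ with total error $\epsilon$. At $\delta=0$ the $G_i$ are the individual influences, and we use only $\tilde O((n+1/\tau)/\epsilon^2)$ queries, where standard sampling uses $\tilde O(n/(\epsilon^2\tau))$. The central tool is an orientation of the hypercube that assigns each edge to the endpoint that tolerates less noise.

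For small $\epsilon$ and $\tau$ that are at least inverse polynomial in $n$, we prove lower bounds that match up to logarithmic factors when $\delta=0$ or $\log^2 n/n\le\delta\le1/\log^2 n$. For such $\epsilon$ and all $\delta\le 1/\log^2n$, the shares require $\Omega(n/\epsilon^2)$ queries even for balanced monotone functions.

## 1 Introduction

Let $f:\{0,1\}^n\to\{0,1\}$. Draw $x$ uniformly, and obtain $z$ by flipping each bit independently with probability $\delta\le 1/2$. The noise sensitivity $NS_\delta[f]$ is the probability that $f(x)\ne f(z)$ [3]. The influence $\mathrm{Inf}_i[f]$ is the probability that flipping only bit $i$ changes $f(x)$, and the total influence is $I[f]=\sum_i\mathrm{Inf}_i[f]$.

The query complexity of approximating $I[f]$ and $NS_\delta[f]$ was studied by Ron, Rubinfeld, Safra, Samorodnitsky and Weinstein [11] and by Rubinfeld and Vasilyan [12]. For monotone $f$, both papers beat standard sampling by a factor of up to about $\sqrt n$. The algorithm of [12] does so by locating influential edges, that is, edges of the hypercube whose endpoints have different values.

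Each such edge also names an input bit. This suggests asking *which bits are responsible for the noise sensitivity*. Give bit $i$ its own noise rate $\delta_i$, and define
$$G_i=\frac{\partial}{\partial\delta_i}NS_{\delta_1,\dots,\delta_n}[f]\,\Big|_{\delta_1=\dots=\delta_n=\delta}.$$
Noise sensitivity is affine in each $\delta_i$, so $\delta G_i$ is exactly the amount saved by shielding bit $i$. The number $G_i$ is also known as the $(1-2\delta)$-stable influence [10]. At $\delta=0$ it equals $\mathrm{Inf}_i[f]$.

Blanc, Lange and Tan [4] estimate all the numbers $\delta G_i$ to additive error $\alpha$ with $O(\log n/\alpha^2)$ queries. However, a typical bit may account for only a $1/n$ fraction of the noise sensitivity, and at that precision their bound is at least quadratic in $n$. We show that for balanced functions a nearly linear number of queries suffices.

### 1.1 Results

Throughout, $n\ge2$, $0<\epsilon\le1/2$ and $0<\tau\le1$. A vector $\hat G$ is an **$(\epsilon,\tau)$-approximation** if
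$$|\hat G_i-G_i|\le\epsilon\max(G_i,\tau)\qquad\text{for all }i.$$
Our bounds are stated in terms of
$$J_\delta[f]=NS_\delta[f]/\delta,\qquad J_0[f]=I[f].$$
One always has $\sum_iG_i\le J_\delta[f]\le\min(I[f],1/\delta)$. The algorithms are not given $J_\delta[f]$.

**Theorem 1.** *There is an algorithm that, for any $f:\{0,1\}^n\to\{0,1\}$ and any $0\le\delta\le1/2$, outputs an $(\epsilon,\tau)$-approximation with probability at least $9/10$. Its expected number of queries is*
$$O\left(\frac{1+J_\delta[f]}{\epsilon^2\tau}\,\log^5\frac{n}{\epsilon\tau}\right).$$

**Corollary 2.** *For any non-constant $f$ and any $0\le\delta\le 1/2$, with probability at least $2/3$ one can find a vector $\hat G$ satisfying*
$$\sum_i|\hat G_i-G_i|\le\epsilon J_\delta[f]\tag{1}$$
*using $\tilde O\big(\frac n{\epsilon^2}(1+1/J_\delta[f])\big)$ queries. This is $\tilde O(n/\epsilon^2)$ if $f$ has variance $\Omega(1)$.*

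For $\delta>0$, inequality (1) says that the shares $\delta G_i/NS_\delta[f]$ have total error at most $\epsilon$. For influences, we can improve Theorem 1 so that the number of variables and the inverse threshold are added.

**Theorem 3.** *For $\delta=0$, there is an algorithm that, for any $f$, outputs an $(\epsilon,\tau)$-approximation with probability at least $9/10$. Its expected number of queries is*
$$O\left(\frac1{\epsilon^2}\Big(\frac1\tau+\sum_{i}\min\Big(1,\frac{\mathrm{Inf}_i[f]}\tau\Big)\Big)\log^3\frac n{\epsilon\tau}\right)\le\tilde O\left(\frac{n+1/\tau}{\epsilon^2}\right).$$

The table compares these bounds with what earlier methods give. It takes $\epsilon$ constant and $\tau\ge n^{-O(1)}$, and omits logarithmic factors.

| Method | Applies to | Queries |
|---|---|---|
| Standard sampling | $\delta=0$ | $n/\tau$ |
| Degree-one Fourier coefficients | $\delta=0$, monotone $f$ | $1/\tau^2$ |
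| Edge sampler of [12] | $\delta=0$, monotone $f$ | $\sqrt n/\tau$ |
| Estimator of [4] | $\delta>0$ | $1/(\delta\tau)^2$ |
| Theorem 1 | all $\delta$ | $(1+J_\delta[f])/\tau$ |
| Theorem 3 | $\delta=0$ | $1/\tau+\min(n,I[f]/\tau)$ |

**Remark.** Bao, De and Kannan [1] distinguish $\max_i\mathrm{Inf}_i\ge\tau$ from $\max_i\mathrm{Inf}_i\le\tau/k$ with $O(n/(k\tau))$ queries, for $16\le k\le n$. Theorem 3 does this with $O((n/k+1/\tau)\log^3(n/\tau))$ queries, for every $k\ge2$. Run it with $\epsilon=1/5$. Answer "large" if some estimate exceeds $3\tau/4$, or if the query count reaches ten times the bound for the second case.

We now turn to lower bounds. In both statements, $C\ge1$ is any constant, $n$ is sufficiently large, and the algorithm must succeed with probability $2/3$ on every function in the stated class. Implied constants may depend on $C$.

**Theorem 4.** *Let $n^{-C}\le\epsilon\le10^{-4}$, $n^{-C}\le\tau\le1$ and $J\ge\max(1,\tau\log^2n)$. Computing an $(\epsilon,\tau)$-approximation for functions with $J_\delta[f]\le J$ requires:*

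- *(a) $\Omega\big(J/(\epsilon^2\tau)\big)$ queries, if $\log^2n/n\le\delta\le1/\log^2n$ and $J\le1/\delta$;*
- *(b) $\Omega\big((1/\tau+\min(n,J/\tau))/\epsilon^2\big)$ queries, if $\delta=0$;*
- *(c) $\Omega\big(\min(n,J/\tau)/(\epsilon^2\tau)\big)$ queries, if $\delta=0$ and the algorithm is non-adaptive.*

By (a), the additive bound of Theorem 3 already fails at $\delta=\log^2n/n$. By (c), it requires adaptivity.

**Theorem 5.** *Let $0\le\delta\le1/\log^2n$. Achieving (1) requires:*

- *(a) $\Omega(n/\epsilon^2)$ queries for balanced monotone functions, if $n^{-C}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $C$;*
- *(b) $\Omega(n/J)$ queries for monotone functions with $\Omega(J/\log n)\le J_\delta[f]\le J$, if $n^{-C}\le J\le1$ and $\epsilon\le1/\log^2n$.*

Thus monotonicity, which speeds up the approximation of $NS_\delta[f]$, saves only logarithmic factors in Corollary 2, both in the setting of (a) and in the setting of (b) with $\epsilon=1/\log^2n$.

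### 1.2 Algorithm overview

Consider first the task of listing the influential edges at a point $x$. Suppose that both endpoints of the edge $\{x,x^{\oplus i}\}$ usually keep their values under noise of rate $\eta$. If this edge is influential, then a noisy copy of $x$ usually changes value exactly when bit $i$ is flipped. About $1/\eta$ noisy copies therefore reveal all such edges at once.

Stability of both endpoints is the *persistence* of Khot, Minzer and Safra [9]. It was used to search for edges by Chen, Waingarten and Xie [6] and by Chen and Waingarten [5]. The latter paper also discards high-influence variables, and reuses a point of high sensitivity to exhibit edges in many directions. Those algorithms need to find some edges. We need to find them with the correct frequencies, and no single rate works for all edges at an acceptable cost.

We let each point choose its own rate. The *tolerance* $r(x)$ is, roughly, the smallest rate at which $f(x)$ changes with constant probability. An edge is *owned* by its less tolerant endpoint, much as edges are oriented by degree in sublinear graph algorithms [7]. Just below rate $r(x)$, every edge owned by $x$ has two stable endpoints. So $x$ can list its influential edges with $\tilde O(1/r(x))$ queries, and a Fourier calculation shows that the mean of $1/r(x)$ is $O(1+I[f])$. Theorem 3 follows by repeating this and freezing each variable once it has been seen often enough.

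For $\delta>0$, the number $G_i$ is the mean square of a derivative of a smoothed version of $f$, and non-influential edges contribute too. We charge each non-influential edge to the endpoint that is more likely to change value. This endpoint can estimate its charges at a cost proportional to its own noise sensitivity. Finally, we combine many coarse estimates with a few precise ones by the multilevel Monte Carlo method [8].

### 1.3 Lower bound techniques

Our hard functions use a short address to select one variable from each of $m$ pairs. The selection in each pair has a small hidden bias, whose sign can be read from the gradient. Different addresses hold independent selections, and each query involves only one address. Recovering the biases is thus a distributed estimation problem, and we adapt the Fisher information method of Barnes, Han and Özgür [2]. For Theorem 5(b) we use a truncated thin DNF, following [12].

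### 1.4 What could be improved?

We have not optimized the logarithmic factors. Theorem 4 does not cover $0<\delta<\log^2n/n$, where the worst-case cost changes from about $n+1/\tau$ to about $n/\tau$. Neither lower bound covers $\delta>1/\log^2n$. For monotone functions our lower bounds concern guarantee (1), and we do not determine the cost of an $(\epsilon,\tau)$-approximation for every $\tau$.

## 2 Preliminaries

### 2.1 Fourier formulas

We use the Fourier notation of [10] and put $F=(-1)^f$. For a real function $\Phi$ on the hypercube, let $D_i\Phi(x)=\frac12(\Phi(x^{i\to0})-\Phi(x^{i\to1}))$. With $(x,z)$ as in the definition of $NS_\delta$, put
$$G_i[\Phi]=\mathbb E[D_i\Phi(x)D_i\Phi(z)]=\sum_{S\ni i}(1-2\delta)^{|S|-1}\hat\Phi(S)^2.\tag{2}$$
Since $NS_{\delta_1,\dots,\delta_n}[f]=\frac12\sum_S\big(1-\prod_{i\in S}(1-2\delta_i)\big)\hat F(S)^2$, we have $G_i=G_i[F]$.

The same formula shows that $NS_\delta$ is nondecreasing and concave on $[0,1/2]$. Hence $J_\delta$ is nonincreasing, $\sum_iG_i\le J_\delta$, and $J_\delta\ge J_{1/2}=4\,\mathrm{Var}[f]$. From $\frac12\min(1,\delta k)\le1-(1-2\delta)^k\le2\min(1,\delta k)$ we also get
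$$J_\delta[f]\le\sum_S\min(|S|,1/\delta)\hat F(S)^2\le4J_\delta[f].\tag{3}$$

### 2.2 Noise sensitivity at a point

Write $x^{\oplus B}$ for $x$ with the bits in $B$ flipped. An *$\eta$-random set* $B$ contains each index independently with probability $\eta\in(0,1/2]$. For such a set, define
$$v_\eta(x)=\Pr[f(x^{\oplus B})\ne f(x)].$$
Let $p_i(x)$ and $q_i(x)$ be the same probability conditioned on $i\notin B$ and on $i\in B$, respectively. Their rate $\eta$ will be clear from context.

**Lemma 2.1.** *Let $x'=x^{\oplus i}$.*

- *(a) $p_i(x)\le2v_\eta(x)$.*
- *(b) The pair $(p_i(x'),q_i(x'))$ equals $(q_i(x),p_i(x))$ if $f(x')=f(x)$, and equals $(1-q_i(x),1-p_i(x))$ otherwise.*
- *(c) $\sum_i(p_i(x)-q_i(x))^2\le2v_\eta(x)/\eta$.*
- *(d) If $(1-2\eta)^2=1-2\delta$, then $G_i=\mathbb E_x(p_i(x)-q_i(x))^2$.*

**Proof.** Part (a) follows from $v_\eta=(1-\eta)p_i+\eta q_i$. For (b), the law of $x'^{\oplus B}$ given $i\notin B$ is the law of $x^{\oplus B}$ given $i\in B$, and the same holds with $x$ and $x'$ exchanged.

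For (c), the variables $(\mathbf 1[i\in B]-\eta)/\sqrt{\eta(1-\eta)}$ are orthonormal. Their inner products with $\mathbf 1[f(x^{\oplus B})\ne f(x)]$ are $\sqrt{\eta(1-\eta)}\,(q_i-p_i)$. Apply Bessel's inequality.

For (d), note that $|p_i-q_i|=|\mathbb E_BD_iF(x^{\oplus B})|$, and use Parseval's identity and (2). ∎

### 2.3 Estimating all coordinates from one sample

Our subroutines share two parameters, a base rate $\sigma\in(0,1/2]$ and an error probability $\gamma\le\sigma/n$. Put $L=\lceil C_0\log(1/\gamma)\rceil$ for a large absolute constant $C_0$.

> **Algorithm $\mathcal S(x,\eta,\lambda,u)$**, where $0<\lambda\le\min(1,u)$
>
> 1. Put $N=\lceil Lu/\lambda^2\rceil$. Query $f(x^{\oplus B})$ for $\lceil2N/\eta\rceil$ independent $\eta$-random sets $B$.
> 2. For each $i$, let $\hat p_i$ be the frequency of $f(x^{\oplus B})\ne f(x)$ among the first $N$ sets avoiding $i$. Define $\hat q_i$ likewise from the first $N$ sets containing $i$. If there are too few sets, use $0$.

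**Lemma 2.2.** *$\mathcal S$ makes $O(Lu/(\eta\lambda^2))$ queries. For each $a\in\{p_i(x),q_i(x)\}$, with probability $1-e^{-\Omega(L)}$ its estimate satisfies*
$$|\hat a-a|\le\frac\lambda8\max(1,a/u).$$

**Proof.** The expected number of sets of either kind is at least $2N$, so there are too few with probability at most $e^{-N/4}$. Extend the sequence of sets indefinitely. Then $\hat a$ is an average of $N$ independent Bernoulli variables of mean $a$.

Put $U=\max(a,u)$. The allowed error is $\lambda U/(8u)\le U$. By Bernstein's inequality it is exceeded with probability at most $2\exp(-N\lambda^2U/(192u^2))\le2e^{-L/192}$. ∎

## 3 Algorithms for the gradient

### 3.1 The ownership framework

Let $R=\{\sigma,2\sigma,4\sigma,\dots\}\cap(0,1/2]$.

> **Algorithm $\mathcal T(x)$**
>
> 1. For each $\eta\in R$, estimate $v_\eta(x)$ to within $1/40$ using $L$ samples.
> 2. Return the smallest $\eta$ whose estimate exceeds $1/10$, or $1$ if there is none.

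This takes $O(L^2)$ queries. We call the output the **tolerance** $r(x)$. If the estimates have the stated accuracy, then
$$v_\eta(x)\le\tfrac18\ \text{ for all }\eta\in R\text{ with }\eta<r(x),\qquad v_{r(x)}(x)\ge\tfrac3{40}\ \text{ if }r(x)\ne1.\tag{4}$$

A **site** consists of a uniformly random point $x$, independent runs of $\mathcal T$ at $x$ and at its $n$ neighbors, and a fair coin for each edge at $x$. Each of these edges is **owned** by its endpoint of smaller tolerance, with ties broken by the coin. Put $r=r(x)$ and
$$\mathrm{Own}=\{i:\ f(x)\ne f(x^{\oplus i})\text{ and }x\text{ owns }\{x,x^{\oplus i}\}\}.$$
We carry out a neighbor's run only when it is needed, and remember the result. So drawing a site costs $O(L^2)$ queries, and so does deciding whether a given $i$ is in $\mathrm{Own}$.

**Observation 3.1.** *Conditioned on the unordered edge $\{x,x^{\oplus i}\}$, the point $x$ is its owner with probability exactly $1/2$. In particular, $\Pr[i\in\mathrm{Own}]=\mathrm{Inf}_i[f]/2$.*

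Indeed, $x$ is a uniformly random endpoint of the edge, and the law of the owner does not depend on which endpoint it is.

A call to one of the subroutines $\mathcal E$ and $\mathcal G$ below is **good** if all its estimates have the stated accuracy. This includes all $n+1$ runs of $\mathcal T$ in its site, whether or not they are carried out. There are $O(n|R|)$ estimates, each failing with probability $e^{-\Omega(L)}$. Hence a call is good with probability at least $1-\gamma$.

**Lemma 3.2.** $\mathbb E[1/r]=O(1+J_\sigma[f])$.

**Proof.** By (4) and Markov's inequality,
$$\mathbb E[1/r]\le1+\frac\gamma\sigma+\Big(\frac{40}3\Big)^2\sum_{\eta\in R}\frac{\mathbb E[v_\eta(x)^2]}\eta.$$
Since $v_\eta(x)=\frac12|F(x)-\mathbb E_BF(x^{\oplus B})|$, Parseval's identity gives
$$\mathbb E[v_\eta^2]=\frac14\sum_S\big(1-(1-2\eta)^{|S|}\big)^2\hat F(S)^2\le\sum_S\min(1,\eta|S|)^2\hat F(S)^2.$$
For $k\ge1$, split the sum $\sum_{\eta\in R}\min(1,\eta k)^2/\eta$ at $\eta=1/k$. The terms with $\eta\le1/k$ add up to at most $2k$, and they exist only if $k\le1/\sigma$. The others add up to at most $2\min(k,1/\sigma)$. So the sum is at most $4\min(k,1/\sigma)$, and (3) yields $\sum_{\eta\in R}\mathbb E[v_\eta^2]/\eta\le16J_\sigma[f]$. ∎

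### 3.2 Listing the influential edges that a point owns

> **Algorithm $\mathcal E$** (given a site)
>
> 1. If $r=\sigma$, make every index a candidate.
> 2. Otherwise, let $s$ be the largest rate in $R$ below $r$. Run $\mathcal S(x,s,1/2,1)$, and make $i$ a candidate if $\hat q_i-\hat p_i\ge3/8$.
> 3. Output the candidates that belong to $\mathrm{Own}$.

**Lemma 3.3.** *A good call outputs $\mathrm{Own}$. If moreover $r>\sigma$, it has at most $16/r$ candidates and makes $O(L^2/r)$ queries. Every call makes $O(L^2(n+1/r))$ queries.*

**Proof.** The last claim and the case $r=\sigma$ are immediate. Suppose $r>\sigma$, and note that $s\ge r/4$.

Let $i\in\mathrm{Own}$ and $x'=x^{\oplus i}$. Then $s<r(x)\le r(x')$, so (4) gives $v_s(x),v_s(x')\le1/8$. By Lemma 2.1(a,b), at rate $s$ we have
$$p_i(x)\le\tfrac14,\qquad q_i(x)=1-p_i(x')\ge\tfrac34.$$
Each estimate is accurate to within $1/16$, so $i$ is a candidate.

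Conversely, every candidate has $q_i-p_i\ge1/4$. By Lemma 2.1(c), there are at most $4/s\le16/r$ of them. ∎

### 3.3 The influence estimation algorithm

Put $K=\lceil C_1\epsilon^{-2}\log n\rceil$ for a large constant $C_1$. Put also $T=\lceil4K/\tau\rceil$, $\sigma=1/n$ and $\gamma=1/(10nT)^2$.

> **Algorithm for estimating all influences**
>
> 1. Set $A=[n]$, and set $c_i=0$ and $t_i=T$ for all $i$.
> 2. For $t=1,\dots,T$:
>    - Fix the variables outside $A$ to fresh uniformly random values. Regard the resulting restriction of $f$ as a function of $n$ variables.
>    - Run $\mathcal E$ on a fresh site of this function, and increase $c_i$ by one for each reported $i$.
>    - For each $i\in A$ with $c_i=K$, set $t_i=t$ and remove $i$ from $A$.
> 3. Output $\hat G_i=2c_i/t_i$.

**Proof of Theorem 3.** Consider the ideal process in which each round reports exactly $\mathrm{Own}$. The real process agrees with it unless some call is not good. That event has probability at most $\gamma T\le1/100$, and it adds only $\gamma T\cdot O(TnL^2)=O(L^2)$ to the expected cost.

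*Accuracy.* Fix $i$, and put $a=\mathrm{Inf}_i[f]/2$ and $b=\max(a,\tau/2)$. While $i\in A$, its influence in the random restriction has mean $\mathrm{Inf}_i[f]$. By Observation 3.1, it is reported with probability exactly $a$, whatever happened in earlier rounds. Its reports are therefore an initial segment of an i.i.d. Bernoulli sequence. Denote the partial sums of this sequence by $X_t$.

Let $t^*=\lceil2K/b\rceil\le T$. Since $at^*\le3K$, the maximal form of Bernstein's inequality gives
$$\max_{t\le t^*}|X_t-at|\le\epsilon K/2,$$
except with probability $2e^{-\Omega(\epsilon^2K)}\le1/(100n)$. Assume that this bound holds.

If $b=a$ then $X_{t^*}\ge K$, and otherwise $t^*=T$. In both cases $t_i\le t^*$. Also $t_i\ge K/(2b)$, because either $t_i=T$ or $K=X_{t_i}\le at_i+K/2$. Therefore $|c_i/t_i-a|\le\epsilon b$, as required.

*Queries.* As $\sigma=1/n$, a good call costs $O(L^2/r)$ even if $r=\sigma$. By Lemma 3.2 and $J_\sigma\le I$, this has mean $O(L^2(1+\sum_{i\in A}\mathrm{Inf}_i[f]))$ given the past. The expected total is thus
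$$O(L^2)\Big(T+\sum_i\mathrm{Inf}_i[f]\,\mathbb E[t_i]\Big).$$
By Wald's identity, $\mathrm{Inf}_i[f]\,\mathbb E[t_i]=2\,\mathbb E[c_i]\le2K$. This quantity is also at most $T\,\mathrm{Inf}_i[f]$. Substituting $K$, $T$ and $L=O(\log\frac n{\epsilon\tau})$ proves the theorem. ∎

### 3.4 Estimating the contribution of one site

Now let $\delta>0$, and choose $\sigma\le 1/2$ with $(1-2\sigma)^2=1-2\delta$. Then $\delta/2\le\sigma\le\delta$, so $J_\sigma\le2J_\delta$. From here on, $p_i$ and $q_i$ are taken at the point $x$ and the rate $\sigma$. For a site, define
$$b_i=\begin{cases}(p_i-q_i)_+&\text{if }f(x)=f(x^{\oplus i}),\\ |p_i-q_i|&\text{if }i\in\mathrm{Own},\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.4.** $\mathbb E[b_i^2]=G_i/2$.

**Proof.** Condition on the unordered edge $\{x,x^{\oplus i}\}$. By Lemma 2.1(b), this determines $(p_i-q_i)^2$. If the edge is not influential, then $p_i-q_i$ takes opposite values at its two endpoints. If it is influential, Observation 3.1 applies. Either way, the conditional mean of $b_i^2$ is $(p_i-q_i)^2/2$. Now apply Lemma 2.1(d). ∎

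> **Algorithm $\mathcal G(\lambda)$** (given a site and $0<\lambda\le1$)
>
> 1. Set $\hat b=0$. Compute an estimate $\hat v$ of $v=v_\sigma(x)$ to within $\lambda/8$, using $\lceil L/\lambda^2\rceil$ samples. Put $u=4\hat v$.
> 2. If $u\ge\lambda$, run $\mathcal S(x,\sigma,\lambda,u)$. For each $i$ with $\hat p_i-\hat q_i\ge\lambda/2$, query $f(x^{\oplus i})$. If it equals $f(x)$, set $\hat b_i=\hat p_i-\hat q_i$.
> 3. If $r>\sigma$, run $\mathcal E$. For each reported $i$, estimate $p_i$ and $q_i$ directly to within $\lambda/8$, using $\lceil L/\lambda^2\rceil$ samples each. Set $\hat b_i=|\hat p_i-\hat q_i|$.
> 4. If $r=\sigma$, run $\mathcal S(x,\sigma,\lambda,1)$. For each $i$ with $|\hat p_i-\hat q_i|\ge\lambda/2$, decide whether $i\in\mathrm{Own}$. If so, set $\hat b_i=|\hat p_i-\hat q_i|$.

**Lemma 3.5.** *In a good call, $|\hat b_i-b_i|\le\lambda$ for all $i$. On a random site, the expected number of queries is $O(L^2(1+J_\delta[f])/\lambda^2)$.*

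**Proof.** Consider a good call.

*Non-influential edges.* If $u<\lambda$, then $b_i\le p_i\le2v\le3\lambda/4$, so the estimate $0$ suffices.

Otherwise $v\le3\hat v/2$, and hence $p_i\le u$. We claim that in step 2, for all $i$,
$$|(\hat p_i-\hat q_i)_+-(p_i-q_i)_+|\le3\lambda/8.\tag{5}$$
If $q_i\le2u$, this follows by adding the two errors in Lemma 2.2. If $q_i>2u$, then $\hat q_i\ge7q_i/8>9u/8\ge\hat p_i$, so both positive parts are zero. Replacing estimates below $\lambda/2$ by zero raises the error to at most $7\lambda/8$.

*Influential edges.* For those not owned by $x$, we have $\hat b_i=b_i=0$. For $i\in\mathrm{Own}$, step 3 has error at most $\lambda/4$ by Lemma 3.3, and step 4 has error at most $3\lambda/4$.

*Queries.* By (5) and Lemma 2.1(c), step 2 examines $O(v/(\sigma\lambda^2))$ neighbors. So steps 1 and 2 cost $O(L(1+v/\sigma)/\lambda^2)$, and $\mathbb E[v/\sigma]=J_\sigma[f]$.

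Step 3 costs $O(L^2/(r\lambda^2))$ by Lemma 3.3. Step 4 has the same bound, since by Lemma 2.1(c) it examines $O(1/(\sigma\lambda^2))$ neighbors and $r=\sigma$. Lemma 3.2 bounds the expectation.

Finally, a call that is not good costs $O(L^2(n+1/\sigma)/\lambda^2)$, and it occurs with probability at most $\gamma\le\sigma/n$. ∎

### 3.5 The gradient estimation algorithm

We may assume $\delta\ge\epsilon/(4n)$. For smaller $\delta$, run the algorithm at rate $\epsilon/(4n)$ with accuracy $\epsilon/2$. By (2), this change of rate multiplies each $G_i$ by a factor in $[1-\epsilon/2,1]$, and it does not increase $J_\delta$.

Let $\lambda_j=2^{-j}$, and let $k$ be the least integer with $\lambda_k\le\epsilon\sqrt\tau/16$. Take $\gamma=\min(\sigma/n,\tau\lambda_k^2)$. Both $k$ and $L$ are then $O(\log\frac n{\epsilon\tau})$. Put $Y_0=0$. For $j\ge1$, define the vector $Y_j$ from the output $\hat b$ of $\mathcal G(\lambda_j)$ by
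$$Y_{j,i}=\min\big(1,(\hat b_i-\lambda_j)_+\big)^2.$$

> **Algorithm for estimating the gradient**
>
> 1. For $j=1,\dots,k$, draw $N_j=\lceil2200\,k\lambda_j^2/(\epsilon^2\tau)\rceil$ fresh sites. Compute both $Y_j$ and $Y_{j-1}$ on each of them. Let $\Delta_j$ be the average of $Y_j-Y_{j-1}$.
> 2. Form the vector $2\sum_j\Delta_j$.
> 3. Repeat steps 1 and 2 independently $O(\log n)$ times, and output the coordinatewise median.

**Proof of Theorem 1.** Fix $i$, and put $M=\max(G_i,\tau)$. In a good call, $(b_i-2\lambda_j)_+^2\le Y_{j,i}\le b_i^2$. Consequently
$$0\le b_i^2-Y_{j,i}\le4\lambda_jb_i.\tag{6}$$
This also holds for $j=0$.

The mean of $\sum_j\Delta_{j,i}$ telescopes to $\mathbb E[Y_{k,i}]$. By (6), Lemma 3.4 and the Cauchy–Schwarz inequality,
$$|\mathbb E[Y_{k,i}]-G_i/2|\le4\lambda_k\sqrt{G_i/2}+\gamma\le\epsilon M/4.$$

Two calls on the same site approximate the same $b_i$. If both are good, (6) gives $|Y_{j,i}-Y_{j-1,i}|\le8\lambda_jb_i$. Hence
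$$\mathbb E(Y_{j,i}-Y_{j-1,i})^2\le32\lambda_j^2G_i+2\gamma\le34\lambda_j^2M.$$
The variance of $\sum_j\Delta_{j,i}$ is therefore at most $\sum_j34\lambda_j^2M/N_j\le\epsilon^2M^2/64$. By Chebyshev's inequality, coordinate $i$ in step 2 is within $\epsilon M$ of $G_i$ with probability at least $3/4$. The medians are then all correct with probability at least $9/10$.

Since $\lambda_j\ge\epsilon\sqrt\tau/32$, rounding up $N_j$ costs only a constant factor. By Lemma 3.5, the expected number of queries is
$$O(\log n)\sum_{j=1}^kN_j\,\frac{L^2(1+J_\delta[f])}{\lambda_j^2}=O\left(\frac{1+J_\delta[f]}{\epsilon^2\tau}\,k^2L^2\log n\right).\qquad∎$$

**Proof of Corollary 2.** Let $\delta'=\max(\delta,1/n)$. By (3), $J_{\delta'}\le J_\delta\le4J_{\delta'}$. Sample noisy pairs at rate $\delta'$ until a large constant number of them disagree. With probability $0.99$, this takes $O(n/J_\delta)$ queries and yields a number $\tilde J\in[J_\delta/8,J_\delta]$.

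Apply Theorem 1 with accuracy $\epsilon/2$ and $\tau=\min(1,\tilde J/n)$. The total error is at most $\frac\epsilon2(\sum_iG_i+\tilde J)\le\epsilon J_\delta$. Markov's inequality bounds the number of queries, and $J_\delta\ge4\,\mathrm{Var}[f]$ gives the last claim. ∎

## 4 Lower bounding the query complexity

We describe one family of random functions, which we will use with several choices of parameters. An input contains:

- gate bits $g\in\{0,1\}^t$;
- an address $c\in\{0,1\}^d$, where $d=2\lceil(2C+3)\log_2n\rceil$;
- $2m$ data bits $y_{j,+}$ and $y_{j,-}$, for $j\in[m]$.

Any remaining bits are padding. A fraction $\mu$ of the pairs $(g,c)$ are declared **open**, and an input is open if its pair is. The open set may be random, independently of everything below.

Fix $0<\alpha\le1/2$, $0<\beta\le1$ and a symmetric function $h:\{0,1\}^m\to\{\pm1\}$. Draw $\theta$ uniformly from $[-\alpha,\alpha]^m$. Given $\theta$, draw independent signs $Z_{c,j}$ of mean $\theta_j$, for all addresses $c$ and all $j\in[m]$. Draw also an independent sign $\xi(x)$ of mean $\beta$ for each input $x$. On open inputs, put
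$$F(x)=\xi(x)\,h(y_{1,Z_{c,1}},\dots,y_{m,Z_{c,m}}).$$
On the other inputs, $F$ is a fixed function of $(g,c)$.

Let $F_0=\mathbb E_\xi F$, which equals $F$ when $\beta=1$. Put
$$w=\beta^2\mu(1-\delta)^{t+d}\,G_1[h].$$

We need two lemmas, which are proved in Sections 4.3 and 4.4. The first says that queries reveal little about $\theta$. The second says that the gradient reveals much about it.

**Lemma 4.1.** *Suppose an algorithm queries $Q$ open inputs in expectation and outputs $\phi\in\{\pm1\}^m$. Then $\mathbb E\sum_j\theta_j\phi_j\le\alpha^2\beta\sqrt{mQ}$.*

**Lemma 4.2.** *Every data bit $i$ has $G_i[F_0]\le\beta^2\mu$. Moreover,*
$$G_{j,+}[F_0]-G_{j,-}[F_0]=W_j\theta_j+e_j,$$
*where $W_j\ge w$ always, and $\mathbb E[\,|e_j|\mid\theta\,]\le2^{-d/2}$.*

**Corollary 4.3.** *Suppose $2^{-d/2}\le10^{-4}\alpha w$. Suppose that for every $\theta$, with probability at least $0.65$, an algorithm estimates the numbers $G_i[F_0]$ of the data bits with total error at most $\alpha wm/80$. Then $Q\ge m/(20\alpha\beta)^2$.*

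**Proof.** Let $\phi_j$ be the sign of $\hat G_{j,+}-\hat G_{j,-}$, with ties broken arbitrarily. By Markov's inequality, $\sum_j|e_j|\le\alpha wm/100$ with probability at least $0.99$. So for each $\theta$, with probability at least $0.64$, these differences approximate the numbers $W_j\theta_j$ with total error at most $\alpha wm/40$.

A wrong sign at $j$ forces an error of at least $w|\theta_j|$. On this event, therefore, $\sum_j\theta_j\phi_j\ge\|\theta\|_1-\alpha m/20$. The sum is always at least $-\|\theta\|_1$, and $\mathbb E\|\theta\|_1=\alpha m/2$. Thus
$$\mathbb E\sum_j\theta_j\phi_j\ge0.14\,\alpha m-0.05\,\alpha m\ge\alpha m/20.$$
Compare this with Lemma 4.1. ∎

### 4.1 Proof of Theorem 4

Let $h$ be parity. Choose $g^*\in\{0,1\}^t$ uniformly, and declare the inputs with $g=g^*$ open, so that $\mu=2^{-t}$. Put $F=1$ elsewhere. Take $\alpha=2560\epsilon$.

*Case 1: $\tau\ge\delta J/4$.* This includes $\delta=0$. Take
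$$\beta=1,\qquad\mu\in(\tau/2,\tau],\qquad m=\lfloor\min(n/3,\,J/(16\tau))\rfloor.$$
Then $m\ge2t+d$, because $J/\tau\ge\log^2n$. Hence $J_\delta[f]\le I[f]\le\mu(2t+d+m)\le J$.

*Case 2: $\tau<\delta J/4$.* Take
$$\mu\in(\delta J/4,\delta J/2],\qquad\beta^2=\tau/\mu,\qquad m=\lfloor1/(4\delta)\rfloor.$$
Then $J_\delta[f]\le2\mu/\delta\le J$.

In both cases $t=O(\log n)$, $t+d+2m\le n$, $\delta m\le1/4$ and $\tau/2\le\beta^2\mu\le\tau$. Since $G_1[h]=(1-2\delta)^{m-1}\ge1/2$, we get $w\ge\tau/8$. In particular, $2^{-d/2}\le10^{-4}\alpha w$.

We next check that $F$ and $F_0$ have nearly the same gradient. In Case 1 they are equal. In Case 2, given $Z$ and $g^*$, the values of $F-F_0$ are independent, centered and of variance at most one. Each Fourier coefficient of $F-F_0$ thus has second moment at most $2^{-n}$, and (2) gives
$$\mathbb E\,G_i[F-F_0]\le2^{-n}(2-2\delta)^{n-1}\le e^{-\delta n}=n^{-\omega(1)}.$$
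Now $\sqrt{G_i[\cdot]}$ is a seminorm, and it is at most $1$ on $F$ and $F_0$. Hence $|G_i[F]-G_i[F_0]|\le2\sqrt{G_i[F-F_0]}$. With probability $1-o(1)$, this is at most $\epsilon\tau/2$ for all $i$.

On this event, since $G_i[F_0]\le\tau$, an $(\epsilon,\tau)$-approximation estimates $G_i[F_0]$ to within $2\epsilon\tau$ for each data bit. The total error is at most $4m\epsilon\tau\le\alpha wm/80$. Corollary 4.3 gives
$$Q=\Omega\big(m/(\epsilon\beta)^2\big).\tag{7}$$

Under the assumptions of (a), $m/\beta^2=\Omega(J/\tau)$ in both cases. This proves (a).

A non-adaptive algorithm chooses its queries independently of $g^*$, so each is open with probability $\mu\le\tau$. Together with (7), this proves (c).

For (b), bound (7) gives the term $\min(n,J/\tau)/\epsilon^2$. For the other term, let $f(y,c)=y\wedge\zeta(c)$, where $y$ is one bit and $c\in\{0,1\}^d$. The bits $\zeta(c)$ are independent, with common mean either $\tau/2$ or $\tau/2+5\epsilon\tau$.

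With probability $1-o(1)$, the influence of $y$ is within $\epsilon\tau$ of this mean, and then $I[f]\le(d+1)\tau\le J$. So an $(\epsilon,\tau)$-approximation identifies the mean. Each query reveals at most one bit $\zeta(c)$, and the relative entropy between its two possible laws is $O(\epsilon^2\tau)$. By the chain rule and Pinsker's inequality, $\Omega(1/(\epsilon^2\tau))$ queries are needed. ∎

### 4.2 Proof of Theorem 5

**Part (a).** Take $t=0$, $\beta=1$ and an odd $m$ between $n/4$ and $n/3$. Addresses of weight $d/2$ are open, and on them $f$ is the majority of the selected data bits. Put $f=0$ on lighter addresses and $f=1$ on heavier ones. Then $f$ is monotone and balanced, and $\mu=\Theta(d^{-1/2})$. Let $U=\min(\sqrt m,\delta^{-1/2})$. Since $U\ge\log n$, we have $d=O(U)$.

To bound $J_\delta[f]$, apply the noise first to the data bits and then to the address bits one at a time. Flipping an address bit matters only if the address is open before or after the flip. Majority has noise sensitivity $O(\sqrt\delta)$ and total influence at most $\sqrt m$ [10]. Hence
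$$J_\delta[f]\le\mu J_\delta[\mathrm{Maj}_m]+2\mu d=O(\mu U).$$

Next, $G_1[h]$ is the probability that the other $m-1$ votes are tied both before and after the noise. This equals $\Theta(m^{-1/2})\Pr[X=X']$, where $X$ and $X'$ are independent $\mathrm{Bin}((m-1)/2,\delta)$ variables. By Chebyshev's inequality, $X$ lies with probability at least $3/4$ in a set of $O(\sqrt{1+\delta m})$ integers. By Cauchy–Schwarz, $\Pr[X=X']=\Omega(1/\sqrt{1+\delta m})$.

It follows that $wm=\Omega(\mu U)$. So $J_\delta[f]\le C_2wm$ for some $C_2\ge1$ depending only on $C$. Take $\alpha=80C_2\epsilon$, which is at most $1/2$ if $\epsilon_0$ is small. Since $\alpha w\ge n^{-C-2}$, guarantee (1) implies the hypotheses of Corollary 4.3. Therefore $Q=\Omega(n/\epsilon^2)$.

**Part (b).** Here we use a different family. Let $m=\lfloor n/3\rfloor$, and take an address $c\in\{0,1\}^m$ and $2m$ data bits. Call $c$ *high* if its weight exceeds $m/2+m^{2/3}$. This has probability $n^{-\omega(1)}$.

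Let $k$ be the least positive integer with $2km2^{-k}\le J$. Then $k=\Theta(\log n)$ and $m2^{-k}=\Theta(J/\log n)$. Draw independent uniform $k$-subsets $T_1,\dots,T_m$ of the address bits, and independent uniform signs $Z_1,\dots,Z_m$. Define the monotone function
$$f=[c\text{ is high}]\ \vee\ \bigvee_{j=1}^m\Big(y_{j,Z_j}\wedge\bigwedge_{l\in T_j}c_l\Big).$$
Adding the total influences of the disjuncts gives $J_\delta[f]\le I[f]\le2km2^{-k}\le J$.

With probability $1-O(m^2(k^2/m)^3)=1-o(1)$, any two of the sets share at most two elements. Assume this. The bit $y_{j,Z_j}$ decides the value of $f$ whenever $c$ is not high and $T_j$ is the only one of the sets on which $c$ is all ones. Requiring this both before and after the noise gives
$$G_{j,Z_j}\ge2^{-k}(1-\delta)^k(1-8m2^{-k})-n^{-\omega(1)}\ge2^{-k-1}.$$
On the other hand, $G_{j,-Z_j}=0$. In particular $J_\delta[f]\ge m2^{-k-1}=\Omega(J/\log n)$, so $f$ is in the stated class.

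Guess each $Z_j$ by comparing the two estimates for pair $j$. The error allowed by (1) is $o(m2^{-k})$, so a successful run gets all but $o(m)$ of the signs right. Hence the guess for a uniformly random $j$ is right with probability at least $2/3-o(1)$.

Now suppose the algorithm makes at most $Q$ queries. Run it for at most $Q$ queries on $f$ with the $j$-th term deleted. This run is independent of $(T_j,Z_j)$. It agrees with the run on $f$ unless some queried address that is not high is all ones on $T_j$. For each query, this has probability at most $(1/2+m^{-1/3})^k\le2^{1-k}$. So the guess is right with probability at most $1/2+2^{1-k}Q$. Therefore $Q=\Omega(2^k)=\Omega(n/J)$. ∎

### 4.3 Proof of Lemma 4.1

By concavity of the square root, we may fix the open set and the algorithm's coins. Assume that no query is repeated. Fix $\theta$ for now. Let $\pi$ be the sequence of answers, $P_\theta$ its law, and $Q_\theta$ the expected number of open queries. Write $\mathcal I$ for mutual information, measured in nats.

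A query that is not open has a known answer. Given $Z$ and the past, the answer to an open query is a sign of mean $\pm\beta$, and its relative entropy from a fair sign is at most $\beta^2$. By the chain rule, $\mathcal I(Z;\pi)\le\beta^2Q_\theta$.

Put $M_{c,j}=\mathbb E[Z_{c,j}\mid\pi]-\theta_j$. Differentiating the product law of $Z$ gives
$$\frac{\partial}{\partial\theta_j}\log P_\theta(\pi)=\frac1{1-\theta_j^2}\sum_cM_{c,j}.$$
The likelihood of any initial sequence of answers is a product of factors, each depending on a single row $Z_c$. The rows therefore remain independent given the answers, and a query changes the conditional law of one row at most. As the answers arrive, the martingales ending in $M_{c,j}$ and $M_{c',j}$ never move at the same step if $c\ne c'$. Hence they are orthogonal.

Using this, then Pinsker's inequality, and then the independence of the $Z_{c,j}$, we obtain
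$$\sum_j\mathbb E\Big(\frac{\partial}{\partial\theta_j}\log P_\theta(\pi)\Big)^2\le2\sum_{c,j}\mathbb E[M_{c,j}^2]\le4\sum_{c,j}\mathcal I(Z_{c,j};\pi)\le4\,\mathcal I(Z;\pi)\le4\beta^2Q_\theta.$$

Let $\psi_j(\theta)=\mathbb E[\phi_j\mid\theta]$. Then $\partial_j\psi_j=\mathbb E[\phi_j\,\partial_j\log P_\theta(\pi)]$, so Cauchy–Schwarz gives $\sum_j|\partial_j\psi_j|\le2\beta\sqrt{mQ_\theta}$. Finally, average over $\theta$ and integrate by parts:
$$\mathbb E\sum_j\theta_j\psi_j(\theta)=\mathbb E\sum_j\frac{\alpha^2-\theta_j^2}2\,\partial_j\psi_j(\theta)\le\alpha^2\beta\,\mathbb E\sqrt{mQ_\theta}\le\alpha^2\beta\sqrt{mQ}.\qquad∎$$

### 4.4 Proof of Lemma 4.2

Write $y_{Z_c}$ for the data bits selected at address $c$, and use primes for the noisy copy of the input. We have
$$D_{j,\pm}F_0=\beta\,\mathbf 1[(g,c)\text{ open}]\;\mathbf 1[Z_{c,j}=\pm]\;D_jh(y_{Z_c}).$$
Define
$$K_j(c,c')=\mathbb E_{y,y'}\big[D_jh(y_{Z_c})\,D_jh(y'_{Z_{c'}})\big]=\sum_S(1-2\delta)^{|S|-1}\hat h(S)^2,$$
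where the sum is over the sets $S\ni j$ such that $Z_c$ and $Z_{c'}$ agree on $S\setminus\{j\}$. Thus $0\le K_j\le1$ and $K_j(c,c)=G_1[h]$. Also, $K_j$ does not depend on the $j$-th column of $Z$. Put
$$W_{c,j}=\beta^2\,\mathbb E\big[\mathbf 1[(g,c)\text{ and }(g',c')\text{ open}]\,K_j(c,c')\ \big|\ c\big],\qquad W_j=2^{-d}\sum_cW_{c,j},$$
where the expectation is over $g$, $g'$ and $c'$. By (2), $G_{j,\pm}[F_0]\le W_j\le\beta^2\mu$. Keeping only the event $(g',c')=(g,c)$ shows that $W_j\ge w$.

For two signs $a$ and $a'$, we have $\mathbf 1[a=a'=+]-\mathbf 1[a=a'=-]=(a+a')/2$. Since an input and its noisy copy are exchangeable,
$$G_{j,+}[F_0]-G_{j,-}[F_0]=2^{-d}\sum_cW_{c,j}Z_{c,j}=W_j\theta_j+e_j,$$
where $e_j=2^{-d}\sum_cW_{c,j}(Z_{c,j}-\theta_j)$. Condition on $\theta$, the open set and the other columns of $Z$. The $2^d$ terms of this last sum are then independent, centered and of variance at most one. Hence $\mathbb E[e_j^2\mid\theta]\le2^{-d}$. ∎
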